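\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{\top}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\vect}{vec}

\title{Identifying Linear Systems with Multiplicative Noise\\ from a Single Output}
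\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies identification of a linear system with multiplicative noise whose state is not measured. Output moments of order two leave a continuum of different second-moment dynamics, of dimension $\binom n2^2$ for a generic system of order $n$ with one input and one output. The main result is that this ambiguity disappears when the noise multiplying the state is symmetric. For every minimal nominal system with an invertible dynamic matrix, every light-tailed symmetric law of the noise sources, and almost every choice of the directions in which they act, the input--output law determines the joint law of the hidden state and the output, up to a linear change of coordinates. One scalar output suffices, and no parametric model of any noise is used. In particular, additive process noise becomes identifiable, which it is not in the classical Gaussian model. The proof is an algorithm. To recover the second moments of all noise terms it uses third moments of trajectories of length $(n+1)(n+2)$. It needs no stability, and its error decays as the inverse square root of the number of trajectories. Counterexamples show that neither the symmetry assumption nor the exceptional set can be dropped.
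\end{abstract}

\section{Introduction}

Random gains describe a network link of fluctuating strength, an actuator of varying efficiency, or a vibrating structural parameter. Linear models with such multiplicative noise have been used in control since \citet{wonham}, and there is a mature theory of their optimal regulators and compensators \citep{dekoning,gravell}. These designs depend on the statistics of the noise as well as on the nominal matrices, so both must be learned from data.

\citet{xing} showed how to learn them from many short trajectories, and determined which part of the noise covariance is visible in the second moments of the state. Their method uses the state as a regressor. Most experiments, however, record only the inputs and a few outputs. For the nominal matrices this is no obstacle: by the isomorphism theorem of \citet{kalman}, the input--output map determines a minimal realization up to a change of coordinates. For the noise the classical answer is negative. Even in the stationary Gaussian model with additive noise, the outputs do not determine the covariance of the process noise. Multiplicative noise has on the order of $n^4$ covariance parameters in place of $n^2$, so one might expect the outputs to reveal still less.

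This paper shows that the opposite is typically true. If the noise that multiplies the state is symmetric and in general position, then one scalar output determines the law of the whole hidden state process, up to the same change of coordinates as in Kalman's theorem. The reason is that multiplicative noise couples moments of different orders, and symmetry turns each odd moment of the output into a constraint on the even moments of the noise.

\subsection{Related Work}

For a measured state, \citet{xing} prove consistency and finite-sample bounds for a least-squares estimator based on averaged trajectories. Confidence bounds are given by \citet{di} for one trajectory, and by \citet{coppens} for independent samples, together with a control design. \citet{liu} treat a sampled continuous-time system driven by one Brownian motion. All of these regress on the state. We know of no earlier identifiability theorem for unobserved, unstructured multiplicative noise acting on a hidden state.

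For measured outputs and additive noise, the nominal matrices are recovered by the algorithm of \citet{ho}, with finite-sample guarantees in \citet{oymak} and \citet{zheng}. The nonuniqueness of the noise covariance is classical \citep{mehra,lindquist}. Realization theory extends to bilinear and jump systems when the signal that multiplies the state is part of the data \citep{isidori,petreczky}. Here that signal is never observed. Nonparametric identifiability is known for hidden Markov models with finitely many states \citep{gcr}, and for continuous states that are observed in full with additive error \citep{gll}. Neither result covers a scalar observation of a continuous vector state.

Several ideas used below have precedents. Lifting a system to polynomials and factoring Hankel matrices of its kernels are standard tools \citep{rugh}. The similarity ambiguity of a partially observed Markov chain goes back to \citet{gilbert}. Higher moments remove ambiguities of second-order methods in deconvolution \citep{lii} and in latent-variable models \citep{anandkumar}. Those methods exploit a nonzero higher cumulant or moment of the hidden variables, whereas ours exploits one that vanishes. A closer analogy is found in scattering theory, where equivalent two-body interactions differ by three-body forces \citep{polyzou}. The counterexamples exchange two factors of a transition, as in the shift equivalence of \citet{williams}.

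\subsection{Contributions}

The paper establishes the following results.
\begin{itemize}
\item[1.] An isomorphism theorem is proved (Theorem~\ref{thm:iso}). Under explicit rank conditions, two systems with symmetric state-multiplicative noise and the same input--output law have the same joint law of state and output, up to a change of coordinates. Multiplicative input and sensor noise, additive process and sensor noise, and the initial state may all have unknown, asymmetric laws, and are identified too. The conditions hold for every minimal nominal system with invertible $A$ and almost all noise directions (Proposition~\ref{prop:generic}).
\item[2.] For each even $q$, Algorithm~\ref{alg} recovers the noise moments up to order $q$ from output moments up to order $q+1$, by linear algebra alone. It is consistent and has the parametric rate (Theorems~\ref{thm:cons} and~\ref{thm:finite}).
\item[3.] Three limits are proved. Second moments do not suffice, and their exact ambiguity is computed (Proposition~\ref{prop:second}). Without a restriction on skewness no experiment suffices, and ``almost every covariance'' cannot be replaced by ``every positive definite covariance'' (Proposition~\ref{prop:limits}).
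\end{itemize}
The case $q=2$ already recovers from one output everything that \citet{xing} recover from the full state, up to coordinates. The main additional assumption on the noise distribution is that its third moments vanish.

\subsection{Outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} develops the algorithm and its guarantees, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
Let $\cV_k$ be the space of homogeneous polynomials of degree $k$ on $\RR^n$, and $d_k=\binom{n+k-1}{k}$ its dimension. Linear maps between these spaces are identified with their matrices in the monomial bases. The derivative in the direction $h\in\RR^n$ is $\partial_h$, and the $i$-th partial derivative is $\partial_i$. The pseudoinverse is denoted by $\dagger$, and equality in law by $\eqd$. A random vector or matrix $X$ is \emph{symmetric} if $X\eqd -X$, and \emph{light-tailed} if $\EE\{e^{\eps\|X\|}\}<\infty$ for some $\eps>0$. A triple $(A,B,C)$ is \emph{minimal} if it is controllable and observable.

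\section{Problem Formulation}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t\ge0,
\end{equation}
with hidden state $x_t\in\RR^n$, input $u_t\in\RR^m$ and output $y_t\in\RR^p$. Here $A_t=A+\bar A_t$, $B_t=B+\bar B_t$ and $C_t=C+\bar C_t$, where $(A,B,C)$ is the nominal system. Write $\Sigma_A$ for the covariance of $\vect(\bar A_t)$. The order $n$ is taken as known. Fix an even integer $q\ge2$.

\begin{assumption}\label{as:indep}
The initial state $x_0$ and all of $\bar A_t,\bar B_t,\bar C_t,w_t,v_t$, $t\ge0$, are mutually independent and have finite moments of order $q+1$. Each of the five noise sequences is identically distributed with zero mean.
\end{assumption}

\begin{assumption}\label{as:odd}
$\EE\{(\bar A_tx)^{\otimes k}\}=0$ for all $x\in\RR^n$ and all odd $k\le q+1$.
\end{assumption}

Assumption~\ref{as:indep} is in force throughout. Assumption~\ref{as:odd} concerns $\bar A_t$ only, and holds whenever $\bar A_t$ is symmetric. The standard example is
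\begin{equation}\label{eq:sources}
\bar A_t=\sum_{i=1}^r\xi_{i,t}E_i,
\end{equation}
with fixed directions $E_i\in\RR^{n\times n}$ and a symmetric vector of sources $\xi_t\in\RR^r$. The algorithm will not need $r$, the directions, or the law of the sources.

A single trajectory applies each random matrix to only one vector, so the noise matters only through its action on vectors. Accordingly, let the \emph{parameter} $\theta_q$ consist of the coefficients of
\[
\EE\{(A_tx)^{\otimes k}\},\quad \EE\{(B_tu)^{\otimes k}\},\quad \EE\{(C_tx)^{\otimes k}\},\quad
\EE\{w_t^{\otimes k}\},\quad \EE\{v_t^{\otimes k}\},\quad \EE\{x_0^{\otimes k}\},\qquad 1\le k\le q,
\]
where the first three are polynomials in $x$ or $u$. In particular, $\theta_2$ gives the nominal matrices and the reduced covariances denoted $\tilde\Sigma_A'$ and $\tilde\Sigma_B'$ by \citet{xing}. For invertible $S$, let $S\cdot\theta_q$ be the parameter of the same system in the coordinates $Sx_t$.

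A \emph{rollout} of length $\ell$ is a record of $u=(u_0,\dots,u_{\ell-1})$ and $y=(y_0,\dots,y_\ell)$.

\medskip\noindent\textbf{Problem.}
Decide whether the law of the outputs, as a function of the inputs, determines $\theta_q$ up to a change of coordinates. If it does, estimate $\theta_q$ from $n_r$ independent rollouts.

\section{Identification Algorithm Based on Odd Moments and Input--Output Data}\label{sec:main}

Section~\ref{sec:design} describes what second moments miss and how the next moment supplies it. Section~\ref{sec:perf} contains the isomorphism theorem, and Section~\ref{sec:finite} the error bound. From now on,
\[
\ell\ge\ell_q:=2\sum_{k=0}^qd_k=2\binom{n+q}{q},\qquad\text{so that}\quad \ell_2=(n+1)(n+2).
\]

\subsection{Moment Dynamics and Algorithm Design}\label{sec:design}

Let $\varphi(u)$ and $\psi(y)$ list the monomials of degree at most $q+1$ in $u$ and $y$. The outputs are affine in the inputs. Hence there is a unique matrix $\Gamma$ such that
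\[
\EE\{\psi(y)\}=\Gamma\varphi(u)\qquad\text{for every deterministic input }u.
\]
Let $c_i^\tp$ be the rows of $C$ and $b_j$ the columns of $B$, and put $b=b_1$, $c=c_1$ and $\gamma=c^\tp Ab$. Three kinds of operators on polynomials describe the passage of time, an observation, and an input:
\[
(Pf)(x)=\EE\{f(A_tx)\},\qquad (Y_if)(x)=(c_i^\tp x)f(x),\qquad D_jf=\partial_{b_j}f .
\]
They preserve, raise and lower the degree, respectively. The restriction $P_k$ of $P$ to $\cV_k$ carries the same information as $x\mapsto\EE\{(A_tx)^{\otimes k}\}$. Thus $P_1=A^\tp$, and $P_2$ is the adjoint of the second-moment dynamic of the state.

\begin{lemma}\label{lem:words}
Let $1\le k\le q+1$, and let $a_1,\dots,a_{2k-1}$ be positive integers with $1+\sum_\nu a_\nu\le\ell$. Then the number
\begin{equation}\label{eq:word}
D_{j_1}P^{a_1}\cdots D_{j_k}P^{a_k}\,Y_{i_1}P^{a_{k+1}}Y_{i_2}\cdots P^{a_{2k-1}}Y_{i_k}1
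\end{equation}
is an entry of $\Gamma$, whose position depends only on the indices and exponents.
\end{lemma}
\begin{proof}See Appendix~\ref{app:words}.\end{proof}

Put $\bR_0=\bO_0=1$. For $1\le k\le q$, form $\bR_k$ by stacking the blocks $\bR_{k-1}D_jP_k^a$ vertically, and $\bO_k$ by placing the blocks $P_k^aY_i\bO_{k-1}$ side by side, over all $i$, $j$ and $1\le a\le d_k$. These are transposed reachability and observability matrices of degree $k$. Also define $\Theta_k=D_1P_{k+1}Y_1$, an operator on $\cV_k$. By Lemma~\ref{lem:words}, every entry of the five matrices
\begin{equation}\label{eq:hankel}
\bH_k:=\bR_k\bO_k,\qquad \bR_kP_k\bO_k,\qquad \bR_kY_i\bO_{k-1},\qquad \bR_{k-1}D_j\bO_k,\qquad \bR_k\Theta_k\bO_k
\end{equation}
is an entry of $\Gamma$. The first four use output moments of order $k$, and the last uses order $k+1$.

Suppose that $\bH_{k-1}$ and $\bH_k$ have ranks $d_{k-1}$ and $d_k$. Choose matrices $U$ and $W$ with $d_k$ columns such that $U^\tp\bH_kW$ is invertible, and put $\bar W=W(U^\tp\bH_kW)^{-1}$. Then $Z:=U^\tp\bR_k$ has the inverse $\bO_k\bar W$, and the Ho--Kalman construction gives
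\begin{equation}\label{eq:real}
\begin{aligned}
\tilde P&:=U^\tp(\bR_kP_k\bO_k)\bar W=ZP_kZ^{-1},&
\tilde Y_i&:=U^\tp(\bR_kY_i\bO_{k-1})\bO_{k-1}^\dagger=ZY_i,\\
\tilde\Theta&:=U^\tp(\bR_k\Theta_k\bO_k)\bar W=Z\Theta_kZ^{-1},&
\tilde D_j&:=\bR_{k-1}^\dagger(\bR_{k-1}D_j\bO_k)\bar W=D_jZ^{-1}.
\end{aligned}
\end{equation}
These matrices can be computed once the degrees below $k$ are known, but $Z$ is unknown. For $k=1$ this only reflects the choice of state coordinates. For $k=2$ the coordinates are already fixed, and the ambiguity is real.

To describe it, call a system \emph{basic} if $x_0=0$, the only noise is $\bar A_t$, and $B$ and $C$ have ranks $m<n$ and $p<n$. Define the group
\[
\cT=\{T:\cV_2\to\cV_2\text{ linear and invertible}:\ TY_i=Y_i,\ D_jT=D_j\text{ for all }i,j\}.
\]

\begin{proposition}\label{prop:second}
Consider basic systems with a common nominal part.\\
(i) The group $\cT$ has dimension $\binom{n-m+1}{2}\binom{n-p+1}{2}$. If $\Sigma_A\succ0$, then for every $T\in\cT$ near the identity there is a Gaussian noise with $P_2'=TP_2T^{-1}$.\\
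(ii) If $P_2'=TP_2T^{-1}$ with $T\in\cT$, then the two systems have the same output moments of order at most two, for all inputs and all horizons.\\
(iii) If $\bH_1$ and $\bH_2$ have ranks $d_1$ and $d_2$, then the converse of (ii) holds, and different $T$ give different $P_2'$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:second}.\end{proof}

\begin{remark}
This ambiguity comes on top of the equivalence class of \citet{xing}. The covariances in their class share one $P_2$, and hence one state variance and one optimal regulator. Those in Proposition~\ref{prop:second} do not share $P_2$, so they predict different second moments for the state.
\end{remark}

The matrix $Z$ will be found by means of the operator
\[
(\Phi_kf)(x)=\EE\big\{(\partial_{\bar A_tb}Y_1f)(A_tx)\big\},\qquad f\in\cV_k,
\]
which has two expressions. Let $Y_A$ denote multiplication by $c^\tp Ax$. Let $N_\nu$ be the term of order $\nu$ in the Taylor expansion of $P$ in the noise:
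\[
(N_\nu g)(x)=\tfrac1{\nu!}\,\EE\big\{\nabla^\nu g(Ax)[(\bar A_tx)^{\otimes\nu}]\big\},\qquad\text{and put}\quad L_k=\sum_{\nu=0}^{k-1}(k-\nu)N_\nu .
\]
Expanding $(A_tx-Ax)^{\otimes\nu}$ shows that, for $k\ge2$, the entries of $L_k$ are polynomials in those of $P_1,\dots,P_{k-1}$. For instance, $(L_2g)(x)=2g(Ax)$.

\begin{proposition}\label{prop:key}
For $1\le k\le q$,
\begin{equation}\label{eq:phi1}
\Phi_k=\Theta_k-P_k\partial_{Ab}Y_1=\Theta_k-\gamma P_k-P_kY_1\partial_{Ab}.
\end{equation}
If Assumption~\ref{as:odd} holds and $k$ is even, then
\begin{equation}\label{eq:oddP}
P_{k+1}g=\sum_{i=1}^n(Ax)_i\,P_k\partial_ig-L_kg,\qquad g\in\cV_{k+1},
\end{equation}
and
\begin{equation}\label{eq:phi2}
\Phi_k=Y_AD_1P_k+K_k,\qquad\text{where}\quad K_kf=\sum_{i=1}^n(Ax)_i\,(D_1P_kY_1)\partial_if-D_1L_kY_1f .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

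The operator $K_k$ is computable, because $D_1P_kY_1=\tilde D_1\tilde P\tilde Y_1$. Equating \eqref{eq:phi1} and \eqref{eq:phi2} gives a quadratic matrix equation for $Z$, but it can be solved by a linear recursion. Suppose that a polynomial $f$ and its image $Zf$ are both known. Then \eqref{eq:phi2} yields $\Phi_kf$, and \eqref{eq:phi1} yields $Z\Phi_kf$. The multiples of the outputs provide a start. Let $\bY=[Y_1\ \cdots\ Y_p]$, with each $Y_i$ acting on $\cV_{k-1}$, and set
\begin{equation}\label{eq:rec}
\begin{aligned}
F_0&=\bY,& F_{a+1}&=K_kF_a+Y_A\tilde D_1\tilde P\tilde F_a,\\
\tilde F_0&=[\tilde Y_1\ \cdots\ \tilde Y_p],\qquad& \tilde F_{a+1}&=(\tilde\Theta-\gamma\tilde P)\tilde F_a-\tilde P\tilde Y_1\partial_{Ab}F_a .
\end{aligned}
\end{equation}
Appendix~\ref{app:iso} verifies that $F_a=\Phi_k^a\bY$ and $\tilde F_a=ZF_a$. So $Z$ is determined as soon as the columns of the $F_a$ span $\cV_k$.

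It remains to estimate $\Gamma$. If the input is random and independent of the system, and $\Lambda=\EE\{\varphi(u)\varphi(u)^\tp\}$ is invertible, then each rollout gives an unbiased estimate
\begin{equation}\label{eq:zeta}
\zeta=\psi(y)\varphi(u)^\tp\Lambda^{-1}.
\end{equation}
Algorithm~\ref{alg} collects these steps. For fixed $q$, all its matrices have size polynomial in $n$, $m$, $p$ and $\ell$.

\begin{algorithm}[t]
\caption{Odd-moment realization}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $n_r$ rollouts of length $\ell\ge\ell_q$. \quad\textbf{Output:} an estimate $\hat\theta_q$.
\Statex // \textbf{Moment estimation}
\State Estimate $\Gamma$ by the mean, or the entrywise median of means, of the matrices \eqref{eq:zeta}.
\State Read off estimates of \eqref{eq:hankel}. In \eqref{eq:real}, let $U$ and $W$ hold the leading $d_k$ left and right singular vectors of the estimate of $\bH_k$.
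\Statex // \textbf{Nominal system}
\State Evaluate \eqref{eq:real} for $k=1$, and set $A=\tilde P^\tp$, $b_j=\tilde D_j^\tp$, $c_i=\tilde Y_i$.
\Statex // \textbf{Noise multiplying the state}
\For{$k=2,4,\dots,q$}
\State Form $\bR_{k-1}$ and $\bO_{k-1}$ from the quantities already computed, and evaluate \eqref{eq:real}.
\State Run \eqref{eq:rec}, and set $Z=[\tilde F_0\ \cdots\ \tilde F_{d_k-1}]\,[F_0\ \cdots\ F_{d_k-1}]^\dagger$.
\State Set $P_k=Z^{-1}\tilde PZ$, and obtain $P_{k+1}$ from \eqref{eq:oddP}.
\EndFor
\Statex // \textbf{Other noise terms and initial state}
\State Solve the linear equations in Steps 2--4 of Appendix~\ref{app:iso} by least squares.
\end{algorithmic}
\end{algorithm}

\subsection{Performance of Algorithm~\ref{alg}}\label{sec:perf}

\subsubsection{Rank Conditions}

\begin{definition}
System~\eqref{eq:sys} is \emph{$q$-regular} if\\
(R1) $\bH_k$ has rank $d_k$ for $1\le k\le q$, and\\
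(R2) $\bF_k:=[\bY\ \ \Phi_k\bY\ \cdots\ \Phi_k^{d_k-1}\bY]$ has rank $d_k$ for $2\le k\le q$.
\end{definition}

Condition (R1) says that $\bR_k$ is injective and $\bO_k$ is surjective. It implies that each $P_k$ is invertible and that $(A,B,C)$ is minimal. Condition (R2) says that the pair $(\Phi_k,\bY)$ is controllable. Both conditions are independent of coordinates, and involve only $(A,B,C)$ and the law of $\bar A_t$.

\begin{proposition}\label{prop:generic}
Let $(A,B,C)$ be minimal with $A$ invertible, and number the channels so that $b\ne0$ and $c\neq0$. Let $\bar A_t$ be given by \eqref{eq:sources}, with any $r\ge1$ and any symmetric $\xi_t$ that is not almost surely zero. Then the system is $q$-regular for all $(E_1,\dots,E_r)$ outside the zero set of a nonzero polynomial.
\end{proposition}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\begin{remark}\label{rem:sigma}
Under Assumption~\ref{as:odd}, the entries of $P_2$ and $\Phi_2$ are polynomials in $(A,B,C,\Sigma_A)$. For the nominal systems of Proposition~\ref{prop:generic}, $2$-regularity therefore holds for Lebesgue-almost every $\Sigma_A\succ0$, whatever the shape of the noise. The proposition also covers generic covariances of each lower rank, down to one noise source.
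\end{remark}

\subsubsection{Identifiability and Asymptotic Consistency}

The following is the main result.

\begin{theorem}[Isomorphism]\label{thm:iso}
Let $\cS$ and $\cS'$ be systems of the form \eqref{eq:sys} with the same dimensions. Suppose that both satisfy Assumptions~\ref{as:indep} and~\ref{as:odd}, and that $\cS$ is $q$-regular.\\
(i) Given the exact $\Gamma$, Algorithm~\ref{alg} returns $\theta_q$ up to a change of coordinates. If $\Gamma'=\Gamma$, then $\cS'$ is also $q$-regular, and $\theta_q'=S\cdot\theta_q$ for a unique invertible $S$.\\
(ii) Suppose that these hypotheses hold for every even $q$, and that the noise terms and the initial state of $\cS$ are light-tailed. If the two systems have the same output law for every deterministic input, then there is an invertible $S$ such that, for all $x\in\RR^n$ and $u\in\RR^m$,
\begin{gather*}
A_t'Sx\eqd SA_tx,\qquad B_t'u\eqd SB_tu,\qquad C_t'Sx\eqd C_tx,\\
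w_t'\eqd Sw_t,\qquad v_t'\eqd v_t,\qquad x_0'\eqd Sx_0 .
\end{gather*}
In particular, the processes $(x_t',y_t')_{t\ge0}$ and $(Sx_t,y_t)_{t\ge0}$ have the same law under every input.
\end{theorem}
\begin{proof}See Appendix~\ref{app:iso}.\end{proof}

A countable union of null sets is null, so Proposition~\ref{prop:generic} gives the following statement.

\begin{corollary}\label{cor}
Let $(A,B,C)$ and $\xi_t$ be as in Proposition~\ref{prop:generic}, possibly with $m=p=1$. Let $\xi_t$, the other noise terms and the initial state be light-tailed. For Lebesgue-almost every $(E_1,\dots,E_r)$, the input--output law determines the joint law of state and output up to a change of coordinates, among all systems of order $n$ with finite moments and symmetric state-multiplicative noise.
\end{corollary}

\begin{remark}
The conclusion is false without multiplicative noise. Let $x_0$, $w_t$ and $v_t$ be Gaussian, with $\Sigma_0=\operatorname{Cov}(x_0)\succ0$ and $\Sigma_w=\operatorname{Cov}(w_t)\succ0$. If $p<n$, take a small matrix $X=X^\tp\ne0$ with $CX=0$. Replacing $(\Sigma_0,\Sigma_w)$ by $(\Sigma_0+X,\ \Sigma_w+X-AXA^\tp)$ adds $X$ to every state covariance and leaves the output law unchanged. By Corollary~\ref{cor}, one arbitrarily weak symmetric multiplicative source in general position removes this ambiguity.
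\end{remark}

The next proposition shows that neither Assumption~\ref{as:odd} nor the exceptional set can be omitted. Call two systems \emph{indistinguishable} if their outputs have the same law under every input, including inputs generated by output feedback.

\begin{proposition}\label{prop:limits}
Consider basic systems with a given minimal nominal part and invertible $A$.\\
(i) For every $\Sigma_A\succ0$ there is a nonempty open subset of $\cT$ with the following property. For each $T$ in it there are two indistinguishable systems with bounded noise, the first with covariance $\Sigma_A$ and the second with $P_2'=T^{-1}P_2T$. For almost every $\Sigma_A$, these can be chosen so that the first system is $2$-regular and $P_2'\ne P_2$.\\
(ii) If $n\ge m+p+2$, there are two indistinguishable systems with bounded symmetric noise, positive definite noise covariances, and $P_2'\ne P_2$.
\end{proposition}
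\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

In both cases the two systems share a minimal nominal part, so no change of coordinates accounts for the difference. We now turn to estimation.

\begin{assumption}\label{as:input}
The rollouts are independent and identically distributed. In each, the input is independent of the noise and the initial state, is bounded, and has a known density on $\RR^{m\ell}$.
\end{assumption}

A nonzero polynomial vanishes only on a null set, so this assumption makes $\Lambda$ invertible.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose that Assumptions~\ref{as:indep}--\ref{as:input} hold, that the system is $q$-regular, and that Algorithm~\ref{alg} uses the sample mean. Then, almost surely, there are invertible matrices $S_{n_r}$, bounded together with their inverses, such that
\[
\|\hat\theta_q-S_{n_r}\cdot\theta_q\|\to0\qquad\text{as }n_r\to\infty .
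\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\subsection{Finite-Sample Analysis}\label{sec:finite}

Products of random matrices have heavy tails even when the factors are Gaussian. The median-of-means estimator \citep[see][]{lugosi} gives a logarithmic dependence on the failure probability without bounded noise. Let $N_\Gamma$ be the number of entries of $\Gamma$.

\begin{theorem}\label{thm:finite}
Suppose that Assumptions~\ref{as:indep}--\ref{as:input} hold, that the system is $q$-regular, and that the noise terms and the initial state have finite moments of order $2q+2$. There is a constant $\kappa$, depending only on the system, $q$, $\ell$ and the input law, with the following property. Let $\delta\in(0,1)$ and $n_r\ge\kappa\log(2/\delta)$, and run Algorithm~\ref{alg} with the median of $\lceil8\log(N_\Gamma/\delta)\rceil$ means. With probability at least $1-\delta$,
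\[
\|\hat\theta_q-S\cdot\theta_q\|\le\kappa\sqrt{\frac{\log(2/\delta)}{n_r}}
\]
for some invertible $S$ with $\|S\|\le\kappa$ and $\|S^{-1}\|\le\kappa$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{remark}
The dependence on $n_r$ and $\delta$ is the one that \citet{xing} obtain with a measured state and bounded noise. For $q=2$, six finite moments are enough. The constant $\kappa$ depends on the conditioning of $\bH_k$ and $\bF_k$, and we do not claim that it is polynomial in $n$.
\end{remark}

\section{A Worked Example}\label{sec:example}

Consider two nodes joined by a pair of fluctuating links, with only the first node actuated and measured. This is the basic system
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=C^\tp=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\bar A_t=\begin{bmatrix}\xi_t&\beta_t\\ \alpha_t&\xi_t\end{bmatrix},
\]
where $\xi_t,\alpha_t,\beta_t$ are independent and symmetric, with variances $s,s_\alpha,s_\beta$. In state coordinates $(z_1,z_2)$,
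\[
Pz_1^2=sz_1^2+(1+s_\beta)z_2^2,\qquad P(z_1z_2)=(1+s)z_1z_2,\qquad Pz_2^2=(1+s_\alpha)z_1^2+sz_2^2 .
\]
The group $\cT$ consists of the rescalings of $z_2^2$. By Proposition~\ref{prop:second}, all second moments of the output depend on $(s_\alpha,s_\beta)$ only through $(1+s_\alpha)(1+s_\beta)$. They cannot tell which link is noisy.

On the other hand, $P(z_1^2z_2)=sz_1^3+(1+s_\beta+2s)z_1z_2^2$, and \eqref{eq:phi1} gives $\Phi_2(z_1z_2)=2s(z_1^2+z_2^2)$. So (R2) holds for $q=2$ when $s>0$. Apply $u_0=u_1=1$ and $u_2=u_3=0$. Then $x_2=[1+\xi_1\ \ 1+\alpha_1]^\tp$, and
\begin{gather*}
\operatorname{Var}(y_2)=s,\qquad \EE\{y_3^2\}=s(1+s)+(1+s_\alpha)(1+s_\beta),\\
\operatorname{Cov}(y_3^2,y_4)=2s(1+s+s_\alpha).
\end{gather*}
One third moment thus gives $s_\alpha$, and $s_\beta$ follows. For $s=0.2$, the cases $(s_\alpha,s_\beta)=(0.5,0)$ and $(0,0.5)$ have identical second moments, while the last covariance equals $0.68$ and $0.48$, respectively.

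When $s=0$, condition (R2) fails, and so does identifiability. In that case $y_{t+2}=(1+\beta_{t+1})(1+\alpha_t)y_t+u_{t+1}$, and exchanging the laws of the two links does not change the law of the output.

\section{Conclusion and Future Work}\label{sec:conclusion}

For symmetric multiplicative noise in general position, one output determines everything that a measurement of the full state would determine, up to coordinates. The noise moments can be recovered by linear algebra at the parametric rate.

Several questions remain open. The rank conditions are sufficient, and we do not have a necessary and sufficient condition. For instance, if the entries of $\bar A_t$ are i.i.d.\ Gaussian, every $\Phi_2f$ is divisible by $b^\tp x$. Then (R2) fails for $n\ge p+2$, and this paper does not decide that case. Skewed noise with known structure, such as packet loss, is not covered, and Proposition~\ref{prop:limits} shows that some such structure would have to be used. Singular $A$, sharp dependence on the dimension, and identification from one long trajectory also deserve study.

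\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

Each output is a sum of products of independent factors, so it has a finite moment of every order for which the noise terms and $x_0$ do. Let $\cF_t$ be generated by $x_0$ and the noise terms with time index less than $t$. Put
\[
(Qg)(x)=\EE\{g(A_tx+w_t)\}.
\]
If $g$ has degree at most $k$ and its part of degree $k$ is $f$, then $Qg$ has degree at most $k$ and its part of degree $k$ is $Pf$.

In a product of outputs at distinct times, each pair $(\bar C_t,v_t)$ occurs in one factor only. Under the expectation, $y_t$ may therefore be replaced by $Cx_t$. If the inputs vanish from time $t$ on and $t\le t_1<\dots<t_k$, successive conditioning gives
\begin{equation}\label{eq:future}
\EE\{y_{t_1,i_1}\cdots y_{t_k,i_k}\mid\cF_t\}=\big(Q^{t_1-t}Y_{i_1}Q^{t_2-t_1}\cdots Q^{t_k-t_{k-1}}Y_{i_k}1\big)(x_t).
\end{equation}
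The part of degree $k$ of this polynomial is obtained by replacing $Q$ with $P$.

Next let $g$ have degree at most $k$, with part $f$ of degree $k$, and let $s_1<\dots<s_k<t$. We claim that the coefficient of $u_{s_1,j_1}\cdots u_{s_k,j_k}$ in $\EE\{g(x_t)\}$ is
\begin{equation}\label{eq:past}
D_{j_1}P^{s_2-s_1}D_{j_2}\cdots P^{s_k-s_{k-1}}D_{j_k}P^{t-s_k-1}f .
\end{equation}
Set all other inputs to zero, and put $s=s_k$ and $\tilde g=Q^{t-s-1}g$. Then $\EE\{g(x_t)\}=\EE\{\tilde g(A_sx_s+w_s+B_su_s)\}$. Since $B_s$ is independent of $A_sx_s+w_s$, the derivative in $u_{s,j_k}$ at zero is $\EE\{(QD_{j_k}\tilde g)(x_s)\}$. The polynomial $QD_{j_k}\tilde g$ has degree at most $k-1$, and its part of that degree is $PD_{j_k}P^{t-s-1}f$. Induction on $k$ proves the claim.

Now take $s_1=0$, $s_{\nu+1}=s_\nu+a_\nu$, $t=t_1=s_k+1+a_k$ and $t_{\nu+1}=t_\nu+a_{k+\nu}$. By \eqref{eq:future} and \eqref{eq:past}, the number \eqref{eq:word} is the coefficient of $u_{s_1,j_1}\cdots u_{s_k,j_k}$ in $\EE\{y_{t_1,i_1}\cdots y_{t_k,i_k}\}$. The last time used is $t_k=1+\sum_\nu a_\nu\le\ell$. For the entries of \eqref{eq:hankel} it is at most $2+2\sum_{k=1}^qd_k=\ell_q$. \qed

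\section{Proof of Proposition~\ref{prop:second}}\label{app:second}

(i) The elements of $\cT$ are the invertible operators $I+X$ with $X$ in the linear space
\[
\mathcal X=\{X:\cV_2\to\cV_2:\ XY_i=0,\ D_jX=0\text{ for all }i,j\}.
\]
The range of $\bY$ in $\cV_2$ consists of the quadratic forms that vanish on $\ker C$. The common kernel of the $D_j$ consists of the forms that are constant along the range of $B$. Thus $\mathcal X$ is the space of linear maps from quadratic forms on $\ker C$ to quadratic forms on $\RR^n/\operatorname{range}B$, which gives the dimension.

On $\cV_2$ we have $P_2=N_0+N_2$, where $N_2$ is a linear function of $\Sigma_A$. The covariance $\vect(he^\tp)\vect(he^\tp)^\tp$, for $h,e\in\RR^n$, gives
\begin{equation}\label{eq:rankone}
X_{h,e}:\ f\mapsto f(h)\,(e^\tp x)^2 .
\end{equation}
These operators span all operators on $\cV_2$. The map $\Sigma_A\mapsto N_2$ is therefore onto, and hence open. So every operator near $P_2$ comes from a positive definite covariance, and thus from a Gaussian noise.

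(ii) In a basic system, $\EE\{g(x_{t+1})\mid\cF_t\}=(P\exp(\sum_ju_{t,j}D_j)g)(x_t)$. An output moment of order at most two is therefore a linear combination of words in $P,D_j,Y_i$, applied to $1$ and evaluated at $x_0=0$. Each word has at most two letters $Y_i$, so only degrees up to two occur. Extend $T$ by the identity on $\cV_0\oplus\cV_1$. Then $T$ commutes with the letters $Y_i$ and $D_j$ that occur, satisfies $TP=P'T$, fixes $1$, and preserves evaluation at zero. Hence each word has the same value in both systems.

(iii) If the moments agree, so do the first four matrices in \eqref{eq:hankel} for $k=2$. Apply \eqref{eq:real} to both systems with the same $U$ and $W$. This gives $ZP_2Z^{-1}=Z'P_2'Z'^{-1}$, $ZY_i=Z'Y_i$ and $D_jZ^{-1}=D_jZ'^{-1}$. So $T=Z'^{-1}Z$ lies in $\cT$, and $P_2'=TP_2T^{-1}$. Finally, an element of $\cT$ that commutes with $P_2$ fixes every column of $\bO_2$, and is therefore the identity. Since $\cT$ is a group, $T\mapsto TP_2T^{-1}$ is injective. \qed

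\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

The chain rule gives $(\Theta_kf)(x)=\EE\{(\partial_{A_tb}Y_1f)(A_tx)\}$. Splitting $A_tb=Ab+\bar A_tb$ yields $\Theta_k=P_k\partial_{Ab}Y_1+\Phi_k$. The product rule gives $\partial_{Ab}Y_1=\gamma I+Y_1\partial_{Ab}$. This proves \eqref{eq:phi1}.

Let $k$ be even and $g\in\cV_{k+1}$. By Taylor's formula, $P=\sum_\nu N_\nu$. By Assumption~\ref{as:odd}, $(N_{k+1}g)(x)=\EE\{g(\bar A_tx)\}=0$. The entries of $\nabla^\nu g$ are homogeneous of degree $k+1-\nu$, so Euler's identity gives $\sum_i(Ax)_iN_\nu\partial_ig=(k+1-\nu)N_\nu g$. Summing over $\nu$,
\[
\sum_i(Ax)_iP_k\partial_ig=\sum_{\nu=0}^k(k+1-\nu)N_\nu g=P_{k+1}g+L_kg,
\]
which is \eqref{eq:oddP}. For $g=Y_1f$ with $f\in\cV_k$, the product rule turns this into
\[
P_{k+1}Y_1f=Y_AP_kf+\sum_i(Ax)_i\,P_kY_1\partial_if-L_kY_1f .
\]
Apply $D_1$, using $D_1(c^\tp Ax)=\gamma$ and $D_1(Ax)_i=(Ab)_i$. The result is
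\[
\Theta_kf=\gamma P_kf+Y_AD_1P_kf+P_kY_1\partial_{Ab}f+K_kf .
\]
Comparison with \eqref{eq:phi1} proves \eqref{eq:phi2}. \qed

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

The entries of $\bR_k$, $\bO_k$ and $\bF_k$ are polynomials in $(E_1,\dots,E_r)$. Each of these matrices has rank $d_k$ exactly when its $d_k\times d_k$ Gram determinant is nonzero. It suffices to find, for each determinant separately, one point where it does not vanish. Write $(P^0f)(x)=f(Ax)$. This operator is invertible.

\emph{Condition (R1).} Take all $E_i=0$, so that $P=P^0$, and argue by induction on $k$. Note that $d_k\ge n$. We have
\[
(P^0)^aY_i\cV_{k-1}=(c_i^\tp A^ax)\,\cV_{k-1},\qquad D_j(P^0)^a=(P^0)^a\partial_{A^ab_j}.
\]
The forms $c_i^\tp A^ax$ with $1\le a\le n$ span $\cV_1$. Hence $\bO_k$ is surjective, and $(P^0,\bY)$ is controllable on $\cV_k$. The vectors $A^ab_j$ with $1\le a\le n$ span $\RR^n$. Hence $\bR_kf=0$ implies $\nabla f=0$, and so $f=0$.

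\emph{Condition (R2).} After renumbering and scaling, assume $\EE\{\xi_{1,t}^2\}=1$. Take $E_1=\eps E$ and all other directions zero. Expanding the definition of $\Phi_k$ in $\eps$ gives
\[
\eps^{-2}\Phi_k\to\Delta_EJ_E\quad(\eps\to0),\qquad\text{where}\quad J_E=\partial_{Eb}Y_1,\quad(\Delta_Ef)(x)=(Ex)^\tp\nabla f(Ax).
\]
Controllability is an open property and is unaffected by scaling. It is therefore enough to find $E$ such that $(\Delta_EJ_E,\bY)$ is controllable.

By Euler's identity, $\Delta_A=kP^0$. So $(\Delta_E,\bY)$ is controllable for all $E$ near $A$. Choose such an $E$ with $\eta:=c^\tp Eb\ne0$, which is possible because $b$ and $c$ are nonzero. Then $J_E$ is injective. Indeed, if $J_Ef=0$, the polynomial $(c^\tp x)f(x)$ is constant on each line with direction $Eb$. Each such line meets the hyperplane $c^\tp x=0$, so $f=0$.

Let $\mathcal U\subset\cV_k$ be a subspace that contains the range of $\bY$ and is invariant under $\Delta_EJ_E$. Since $J_E=\eta I+Y_1\partial_{Eb}$, we have $J_E\mathcal U\subset\mathcal U$, and injectivity gives $J_E\mathcal U=\mathcal U$. Thus $\Delta_E\mathcal U\subset\mathcal U$, which forces $\mathcal U=\cV_k$. \qed

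\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

\noindent\textbf{Part (i).} Assume $\Gamma'=\Gamma$. The statement about the algorithm is included by taking $\cS'=\cS$. Condition (R1) is a property of $\Gamma$, so it holds for both systems. For each degree fix any $U$ and $W$ for which $U^\tp\bH_kW$ is invertible, and run the algorithm on $\Gamma$. We show that it returns the parameter of each system in suitable coordinates.

\medskip\noindent\emph{Step 1: the nominal system and $P_1,\dots,P_{q+1}$.}
For $k=1$, formula \eqref{eq:real} reads $\tilde P=ZA^\tp Z^{-1}$, $\tilde Y_i=Zc_i$ and $\tilde D_j=b_j^\tp Z^{-1}$. Line~3 thus returns the nominal part of $\cS$ in the coordinates $Z^{-\tp}x$, and likewise for $\cS'$. Put each system in these coordinates, so that the nominal parts coincide.

Let $k\le q$ be even, and suppose that the computed $P_1,\dots,P_{k-1}$ are those of both systems. Then \eqref{eq:real} holds for both, with matrices $Z$ and $Z'$. The computed $K_k$ is also that of both. If $\tilde F_a=ZF_a$, then \eqref{eq:rec}, \eqref{eq:phi2} and \eqref{eq:phi1} give
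\[
F_{a+1}=(K_k+Y_AD_1P_k)F_a=\Phi_kF_a,\qquad
\tilde F_{a+1}=Z(\Theta_k-\gamma P_k-P_kY_1\partial_{Ab})F_a=Z\Phi_kF_a .
\]
Since $\tilde F_0=ZF_0$, induction yields $F_a=\Phi_k^a\bY$ and $\tilde F_a=ZF_a$ for all $a$. This argument does not use (R2), so it also yields $\tilde F_a=Z'F_a$. By (R2) for $\cS$, the matrix $[F_0\ \cdots\ F_{d_k-1}]$ has full row rank. Hence $Z=Z'$, and line~6 returns this matrix. Line~7 then returns $P_k=P_k'$ and $P_{k+1}=P_{k+1}'$.

By \eqref{eq:phi1}, it follows that $\Phi_k'=\Phi_k$ for all $k\le q$. So $\cS'$ is $q$-regular, and the remaining steps apply equally to both systems.

\medskip\noindent\emph{Step 2: multiplicative input and sensor noise.}
Let $1\le k\le q$. Each column of $\bO_k$ is given by a word $f=P^{a_1}Y_{i_1}\cdots P^{a_k}Y_{i_k}1$. Let $g_f$ be the polynomial obtained by replacing $P$ with $Q$ in this word. Suppose that only $u_0$ is nonzero. By \eqref{eq:future}, $\EE\{g_f(x_1)\}$ is an output moment, and its part of degree $k$ in $u_0$ is $\EE\{f(B_0u_0)\}$. The columns of $\bO_k$ span $\cV_k$, so these linear equations determine $\EE\{(B_tu)^{\otimes k}\}$.

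For a form $\rho$ of degree $k$ on $\RR^p$, put $\chi_\rho(x)=\EE\{\rho(C_tx)\}$. The conditional expectation $\EE\{\rho(y_t)\mid\cF_t\}$ is a polynomial in $x_t$ whose part of degree $k$ is $\chi_\rho$. By \eqref{eq:past}, the vector $\bR_k\chi_\rho$ is a linear function of $\Gamma$. Since $\bR_k$ is injective, this determines $\chi_\rho$, and hence $\EE\{(C_tx)^{\otimes k}\}$.

\medskip\noindent\emph{Step 3: initial state and process noise.}
Put $\mu_k=\EE\{x_0^{\otimes k}\}$ and $\omega_k=\EE\{w_t^{\otimes k}\}$. We find them by induction on $k\le q$. In this step $x_t$ is the state under zero input. For columns $f$ of $\bO_k$ and $f'$ of $\bO_{k-1}$, consider the numbers
\begin{equation}\label{eq:three}
\EE\{g_f(x_t)\},\quad \EE\{(Y_ig_{f'})(x_t)\}\quad(0\le t\le3),\qquad\quad \EE\{(D_1QY_1g_f)(x_t)\}\quad(t=1,2).
\end{equation}
By \eqref{eq:future}, the first two are output moments of order $k$ under zero input. The third is the coefficient of $u_{t-1,1}$ in an output moment of order $k+1$ whose first factor is $y_{t+1,1}$. No time exceeds $3+\sum_{j=1}^kd_j\le\ell_q$. So all these numbers are entries of $\Gamma$.

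We have $\EE\{g(x_t)\}=\EE\{(Q^tg)(x_0)\}$ and
\[
Qg=P\Big(g+\sum_{j\ge1}\tfrac1{j!}\nabla^jg\,[\omega_j]\Big),
\]
where the $j$-th term lowers the degree by $j$. Give $\mu_j$ and $\omega_j$ the weight $j$. Counting degrees shows that each number in \eqref{eq:three} is a polynomial of total weight exactly $k$ in these tensors. Its coefficients are polynomials in $b$, $C$ and $P_1,\dots,P_{k+1}$. It is therefore the sum of a known term and a known linear function of $(\mu_k,\omega_k)$. The linear function is obtained by setting the tensors of lower order to zero. It remains to show that these linear functions have no common kernel.

For $k=1$ we know that $\omega_1=0$, and the first family at $t=0$ determines $\mu_1$. Let $k\ge2$. Regard an element of the kernel as a pair $(\lambda_0,\omega)$ of linear functionals on $\cV_k$, and define
\[
\lambda_{t+1}=\lambda_tP_k+\omega .
\]
With the lower tensors set to zero, $g_{f'}=f'$ and $g_f=f+\tau_f$ for a constant $\tau_f$. Moreover, $QY_1g_f$ equals $PY_1f+\omega(\partial_{Ax}Y_1f)+\tau_f\,c^\tp Ax$ up to a constant. The three families in \eqref{eq:three} thus give
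\[
\lambda_tf+\tau_f=0,\qquad \lambda_tY_if'=0,\qquad \lambda_t\Theta_kf+\omega(\partial_{Ab}Y_1f)+\gamma\tau_f=0 .
\]
Since the $f'$ span $\cV_{k-1}$, the second equation says that $\lambda_t\bY=0$. By \eqref{eq:phi1}, the left side of the third is
\[
\lambda_t\Phi_kf+\lambda_{t+1}\partial_{Ab}Y_1f+\gamma\tau_f
=\lambda_t\Phi_kf+\gamma(\lambda_{t+1}f+\tau_f)+\lambda_{t+1}Y_1\partial_{Ab}f=\lambda_t\Phi_kf .
\]
So $\lambda_t\Phi_k=0$ and $\lambda_t\bY=0$ for $t=1,2$. Then $\lambda_t\bF_k=0$, and (R2) gives $\lambda_1=\lambda_2=0$. Hence $\omega=0$. Since $P_k$ is invertible, $\lambda_0=0$ as well.

\medskip\noindent\emph{Step 4: additive sensor noise.}
The moments of $C_0x_0$ up to order $q$ are known from Steps~2 and~3. Since $y_0=C_0x_0+v_0$ has independent summands, $\EE\{y_0^{\otimes k}\}-\EE\{v_0^{\otimes k}\}$ is a polynomial in those moments and in the lower moments of $v_0$. This determines the moments of $v_0$ recursively.

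The two parameters thus agree in the chosen coordinates, which means that $\theta_q'=S\cdot\theta_q$ in the original ones. The matrix $S$ is unique, because $SA^aB=(A')^aB'$ for all $a$ and $(A,B)$ is controllable.

\medskip\noindent\textbf{Part (ii).}
Apply part (i) for every even $q$. The matrix $S$ is determined by the nominal parts, so it does not depend on $q$. The two sides of each asserted identity then have the same moments of all orders. A light-tailed random variable is determined by its moments \citep[Theorem~30.1]{billingsley}, and the same holds for vectors by the Cram\'er--Wold theorem. This proves the identities. By independence, they imply that $(x_t',y_t')$ and $(Sx_t,y_t)$ have the same initial law and the same transition and observation kernels. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

Both parts use one construction. Let $G_t$ and $H_t$ be independent i.i.d.\ sequences of bounded matrices with
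\[
\EE\{G_t\}=A,\qquad \EE\{H_t\}=I,\qquad CH_t=C,\qquad H_tB=B .
\]
Put $A_t=G_tH_t$ and $A_t'=H_{t+1}G_t$. Each of these sequences is i.i.d.\ with mean $A$. Under a common input, induction from $x_0=x_0'=0$ gives $x_t'=H_tx_t$, and hence $y_t'=y_t$. The same induction applies under output feedback, so the two systems are indistinguishable. On $\cV_2$ define $(Tf)(x)=\EE\{f(H_tx)\}$ and $(P_Gf)(x)=\EE\{f(G_tx)\}$. Then $P_2=TP_G$ and $P_2'=P_GT$. If $T$ is invertible, then $T\in\cT$ and $P_2'=T^{-1}P_2T$.

(i) Let $J=\dim\cT$. By Appendix~\ref{app:second}, the space $\mathcal X$ has a basis of operators $X_{h_j,e_j}$ of the form \eqref{eq:rankone}, with $Ch_j=0$ and $e_j^\tp B=0$. For small $\eps\in(0,\infty)^J$, let
\[
H_t=I+\sum_{j=1}^J\pm\sqrt{\eps_j}\,h_je_j^\tp
\]
with independent uniform signs. Then $T=I+\sum_j\eps_jX_{h_j,e_j}$ ranges over a nonempty open subset of $\cT\setminus\{I\}$.

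Let $M$ be the value of $\EE\{A_t\otimes A_t\}$ prescribed by the mean $A$ and the covariance $\Sigma_A$. We need
\[
\EE\{G_t\otimes G_t\}=M\,(\EE\{H_t\otimes H_t\})^{-1}.
\]
Both factors on the right commute with the exchange of the two tensor factors of $\RR^n\otimes\RR^n$. The covariance $\Sigma_\eps$ that this equation prescribes for $\vect(G_t)$ therefore equals its transpose. It tends to $\Sigma_A$ as $\eps\to0$, so it is positive definite for small $\eps$. Let $\vect(G_t-A)$ be $\Sigma_\eps^{1/2}$ times a vector of independent uniform signs. The first system then has covariance exactly $\Sigma_A$.

As $\eps\to0$, its moments tend to those of a system with symmetric noise of covariance $\Sigma_A$. That system is $2$-regular for almost every $\Sigma_A$ by Remark~\ref{rem:sigma}. The rank conditions are open, so the first system is $2$-regular for small $\eps$. Proposition~\ref{prop:second}(iii) then gives $P_2'\ne P_2$.

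(ii) The space $\ker C\cap(\operatorname{range}B)^\perp$ contains a plane. Let $\Pi$ be the orthogonal projection onto it. Let $\Omega$ rotate the plane by a right angle and vanish on its orthogonal complement. For $\eps>0$ and uniform signs $\sigma_t$, put
\[
H_t=I+\sigma_t\eps\Omega,\qquad R=(I+\eps^2\Pi)^{-1/2},\qquad G_t=A+\eps\,\Xi_tR,
\]
where $\Xi_t$ is uniform on the unit Frobenius sphere. The matrix $RH_t$ is orthogonal, and the law of $\Xi_t$ is invariant under left and right multiplication by orthogonal matrices. Conditioning on the sign therefore gives
\[
A_t-A\eqd\eps(\sigma A\Omega+\Xi),\qquad A_t'-A\eqd\eps(\sigma\Omega A+R^{-1}\Xi R),
\]
with $\sigma$ and $\Xi$ independent. Both noises are bounded and symmetric, with positive definite covariance. Here $(Tf)(x)=f(x)+\eps^2f(\Omega x)$, so $T\ne I$. For small $\eps$, the operator $T$ is invertible, and (R1) holds for $q=2$ by Appendix~\ref{app:generic} and continuity. Proposition~\ref{prop:second}(iii) gives $P_2'\ne P_2$. \qed

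\section{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:finite}}\label{app:rate}

\begin{lemma}\label{lem:stable}
Let the system be $q$-regular and satisfy Assumption~\ref{as:odd}. There are $\eps_0>0$ and $\kappa_0<\infty$ such that, if Algorithm~\ref{alg} uses an estimate $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eps_0$, then it is well defined and
\[
\|\hat\theta_q-S\cdot\theta_q\|\le\kappa_0\|\hat\Gamma-\Gamma\|
\]
for some $S$ with $\|S\|\le\kappa_0$ and $\|S^{-1}\|\le\kappa_0$.
\end{lemma}

\begin{proof}
Let $\sigma_k>0$ be the $d_k$-th singular value of $\bH_k$. Let $\mathcal K$ be the compact set of families $(U_k,W_k)_k$ of matrices with $d_k$ orthonormal columns such that $\sigma_{\min}(U_k^\tp\bH_kW_k)\ge\sigma_k/2$. Suppose that each estimate $\hat\bH_k$ is within $\sigma_k/4$ of $\bH_k$ in spectral norm. By Weyl's inequality, its leading singular vectors satisfy $\sigma_{\min}(U_k^\tp\hat\bH_kW_k)\ge3\sigma_k/4$, and hence lie in $\mathcal K$.

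Treat $(U_k,W_k)_k$ as an additional argument of the algorithm. The algorithm is then a composition of polynomial maps, inverses and pseudoinverses. By Appendix~\ref{app:iso}, every matrix that is inverted or pseudo-inverted has full rank at each point of $\{\Gamma\}\times\mathcal K$. The result at such a point is $S\cdot\theta_q$ with $S=(U_1^\tp\bR_1)^{-\tp}$. The algorithm is thus smooth on an open neighborhood of this compact set. For small $\eps_0$, its derivative in $\hat\Gamma$ is bounded on $\{\|\hat\Gamma-\Gamma\|\le\eps_0\}\times\mathcal K$, and the mean value inequality gives the bound. Both $S$ and $S^{-1}$ are continuous on $\mathcal K$, and hence bounded.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:cons}.}
The matrices \eqref{eq:zeta} are i.i.d.\ and integrable, with mean $\Gamma$. The strong law of large numbers gives $\hat\Gamma\to\Gamma$ almost surely, and Lemma~\ref{lem:stable} applies. \qed

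\medskip\noindent\emph{Proof of Theorem~\ref{thm:finite}.}
The outputs have finite moments of order $2q+2$ and the inputs are bounded. So the variances of the entries of \eqref{eq:zeta} are at most some $\sigma^2<\infty$. Split the rollouts into $n_b=\lceil8\log(N_\Gamma/\delta)\rceil$ blocks of size $\lfloor n_r/n_b\rfloor$. This size is at least $n_r/(2n_b)$ when $n_r\ge n_b$.

Fix an entry. By Chebyshev's inequality, each block mean deviates from the true value by more than $2\sigma\sqrt{2n_b/n_r}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-n_b/8}\le\delta/N_\Gamma$. Otherwise the median is within this distance.

A union bound over the entries shows that $\|\hat\Gamma-\Gamma\|\le\kappa_1\sqrt{\log(2/\delta)/n_r}$ with probability at least $1-\delta$, where $\kappa_1$ depends only on $\sigma$ and $N_\Gamma$. Choose $\kappa\ge\max\{\kappa_0,\kappa_0\kappa_1\}$ so large that $n_r\ge\kappa\log(2/\delta)$ implies $n_r\ge n_b$ and makes this bound at most $\eps_0$. Lemma~\ref{lem:stable} completes the proof. \qed

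\end{document}
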